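# The Price of Statistical Parity in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The FEW algorithm of Pasteris, Hicks and Mavroudis keeps exact statistical parity throughout a contextual bandit problem. With $M$ protected groups, $N$ unstructured contexts, $K$ actions and $T$ trials, its regret against fair policies is $\mathcal O(\sqrt{MNKT\ln K})$. This is also the bound of Exp4, so parity appears to be free. We show that the bound is optimal up to logarithmic factors, but that parity is not free. With just two contexts and i.i.d. data, every fair learner has regret $\tilde\Omega(\sqrt{MKT})$, whilst an unfair learner can achieve $\tilde{\mathcal O}(\sqrt{(M+K)T})$ against the same fair policies. More generally, we determine the minimax regret, up to logarithmic factors, for every number of contexts and every permitted level of disparity.

## 1 Introduction

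A policy has *statistical parity* if each action is given to every protected group at the same rate. Pasteris, Hicks and Mavroudis [15] gave a meta-algorithm, FEW, that plays such a policy on every trial of an adversarial contextual bandit problem. Against fair comparators it has the regret bound of one copy of Exp4 [1] per group. They give no lower bound.

In this paper we ask whether a fair learner can do better, and how much is gained by relaxing parity. We answer both questions for the first example of [15], in which the contexts are unstructured. We take the population to be uniform and draw the instances from it.

We measure unfairness by the *disparity* of a policy, which is $1$ for fair policies and never exceeds $M$. Suppose the learner may use policies of disparity at most $D$, but is compared only with fair policies. For $N\ge2$ we show that the minimax regret is, up to logarithmic factors:
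$$\sqrt{T\left(\frac{MNK}{D\min\{D,N\}}+MN\min\{N,K\}+NK\right)}$$
This has three consequences.

- **FEW is optimal.** No fair learner improves on it by more than logarithmic factors. The same holds for learners whose cumulative violation of parity is linear in $T$.
- **Parity has a polynomial price.** Dropping the constraint divides the minimax regret by about $\sqrt{\min\{M,\lceil K/N\rceil\}}$.
- **The trade-off has two regimes.** Until it reaches the unconstrained rate, the regret falls as $1/D$ for $D\le N$ and as $1/\sqrt D$ for $D\ge N$.

The usual lower bound argument cannot prove this. It hides an independent good action in each group/context pair. When $K\gg N$, different groups then want different actions, and no fair comparator can supply them. The argument yields only the last two terms of our rate. Our upper bound shows that no argument which ignores the fairness of the *learner* can yield more.

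The real obstacle is exploration. To decide whether an action is useful, it is enough to study it thoroughly in a few groups. A fair learner must instead spread its experiments over all groups. We construct environments in which such thinly spread experiments reveal almost nothing, even when they are pooled.

Related work, and the origins of the techniques we use, are covered in Appendix A.

## 2 Notation

We write $[n]:=\{1,\dots,n\}$, and $f(z,\circ)$ for the function $z'\mapsto f(z,z')$. Powers of two include $1$. The symbols $\mathcal O$ and $\Omega$ hide absolute constants, and a tilde also hides a fixed power of $\ln T$.

We often use the following bound. Let $X$ be a sum of $[0,1]$-valued random variables whose conditional means, given the past, always sum to at most $\mu$. Then $\mathbb E[e^X]\le e^{2\mu}$, so:
$$\mathbb P[X\ge2\mu+\alpha]\le e^{-\alpha}\tag{1}$$

## 3 Fundamental Concepts

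### 3.1 Statistical Parity and Disparity

The sets of *groups*, *contexts* and *actions* are $[M]$, $[N]$ and $[K]$. An *instance* is a pair $(c,x)\in[M]\times[N]$. A *policy* $\pi$ assigns to each instance a distribution $\pi(c,x,\circ)$ over actions. We define:
$$\omega(\pi,c,a):=\frac1N\sum_{x}\pi(c,x,a)\qquad;\qquad\operatorname{dis}(\pi):=\sum_a\max_c\,\omega(\pi,c,a)$$
The policy is *fair* if $\omega(\pi,c,a)$ does not depend on $c$. This is statistical parity for the uniform target. The *disparity* $\operatorname{dis}(\pi)$ lies in $[1,\min\{M,K\}]$, and equals $1$ exactly when $\pi$ is fair. Its logarithm is the maximal leakage [8] from group to action.

The violation used in [15] is $\beta:=\sum_a(\max_c\omega(\pi,c,a)-\min_c\omega(\pi,c,a))$. It satisfies $\beta\le\operatorname{dis}(\pi)\le1+\beta$. A policy that obeys the four-fifths rule for every action has disparity at most $5/4$.

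### 3.2 The Bandit Game

Before play, instances $(c_1,x_1),\dots,(c_T,x_T)$ are drawn independently and uniformly, and Nature then fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$. All of these are hidden from Learner. On trial $t$:

1. Learner chooses a policy $\pi_t$, possibly at random.
2. Learner sees $(c_t,x_t)$ and draws $a_t$ from $\pi_t(c_t,x_t,\circ)$.
3. Learner sees $\ell_t(a_t)$.

The *regret* against a fair policy $\tilde\pi$ is:
$$R(\tilde\pi):=\mathbb E\left[\sum_{t}\Big(\ell_t(a_t)-\sum_a\tilde\pi(c_t,x_t,a)\ell_t(a)\Big)\right]$$
Learner is *$D$-fair* if $\operatorname{dis}(\pi_t)\le D$ always. It is *$D$-fair on average* if $\mathbb E[\sum_t\operatorname{dis}(\pi_t)]\le DT$ whatever Nature does. Every learner is $M$-fair.

An *i.i.d. environment* is given by a function $\theta$. Given the instances, its losses $\ell_t(a)$ are independent Bernoulli variables with means $1/2-\theta(c_t,x_t,a)$.

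## 4 Main Results

We assume throughout that $N,K\ge2$, that $T\ge MNK$ and that $1\le D\le M$. For smaller $T$ the bound of FEW is vacuous, and for $N=1$ a fair learner faces an ordinary $K$-armed bandit. Define:
$$\Psi(D):=\frac{MNK}{D\min\{D,N\}}+MN\min\{N,K\}+NK$$

**Theorem 4.1.** *For every learner that is $D$-fair on average, there is an i.i.d. environment and a fair policy $\tilde\pi$ with:*
$$R(\tilde\pi)\in\Omega\left(\frac{\sqrt{\Psi(D)\,T}}{\ln^5(MK)}\right)$$

By Theorem 4.1 of [15] and the first example following it, FEW is $1$-fair and has regret $\mathcal O(\sqrt{MNKT\ln K})$ against every fair policy. Since $\Psi(1)\ge MNK$, it is optimal up to logarithmic factors. The lower bound is tight for all other values of $D$ too.

**Theorem 4.2.** *There is a $D$-fair learner that has, for every strategy of Nature and every fair policy $\tilde\pi$:*
$$R(\tilde\pi)\in\tilde{\mathcal O}\left(\sqrt{\Psi(D)\,T}\right)$$

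For example, with $N=2$ the minimax regret is $\tilde\Theta(\sqrt{MKT/D})$ for all $D\le\min\{M,K\}$. The power of $\ln T$ in Theorem 4.2 is large. The purpose of that theorem is to identify the rate, and we do not propose its algorithm for practical use.

## 5 The Hard Environments

Here we describe two random families of i.i.d. environments. They give the terms $MK/D$ and $MNK/D^2$, the larger of which is the first term of $\Psi(D)$. They are analysed in Appendix B, and all lemmas are proved in Appendix C.

### 5.1 Definitions

Define $\kappa:=1/100$, $K':=K-1$ and:
$$\bar Q:=\frac{DT}{\kappa K'}\qquad;\qquad n:=\left\lceil\frac{2\bar Q}{M}+\ln\frac M\kappa\right\rceil\qquad;\qquad d:=\left\lceil\log_2\frac{3M}\kappa\right\rceil$$
Roughly, $n$ bounds the number of times that Learner can try a typical action in any one group. Since $T\ge MNK$, we have $n\ge N$ and $n\in\mathcal O(dDT/(MK))$.

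We need one distribution concentrated at $0$ and one concentrated at $1$, with many equal moments.

**Lemma 5.1.** *For every integer $C\ge3$ there are distributions $\nu_0,\nu_1$ on $\{0,1\}\cup\{Ci^2\,|\,i\in[d]\}$ with the same first $d$ moments, such that $\nu_0(1)=\nu_1(0)=0$ and both give mass at most $3/(Ci^2)$ to each $Ci^2$. In particular, both give mass at most $5/C$ to values above $1$.*

In both families action $1$ is a *default*, with $\theta(c,x,1)=0$. Each other action is independently *special* with probability $s/K'$, and is otherwise *ordinary*. Given these choices, the vectors $\theta(c,\circ,a)$ are independent over the pairs $(c,a)$.

### 5.2 The First Family

This family is used when $D\le\kappa^2K'$. Let:
$$s:=1\qquad;\qquad C:=18d\qquad;\qquad\epsilon:=\frac1{4Cd^2\sqrt n}$$
Independently for each $x$, draw $\xi$ from $\nu_0$ if $a$ is special and from $\nu_1$ if $a$ is ordinary. Set $\theta(c,x,a):=\epsilon(1-\xi)$.

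An ordinary action is never better than the default. A special action is better on most instances, but rare bad instances mask this.

### 5.3 The Second Family

Let $C:=\lceil20D/\kappa\rceil$. This family is used when:
$$ND\le\kappa^2K'\qquad;\qquad M\ge\frac{2D}\kappa\ln\frac K\kappa\qquad;\qquad N\ge Cd^2\tag{2}$$
Fix $Cd^2$ disjoint *blocks* of $N':=\lfloor N/(Cd^2)\rfloor$ contexts each, and let:
$$s:=N\qquad;\qquad\epsilon:=\sqrt{N'/(10240\,n)}$$
Draw $\xi(c,a)$ from $\nu_1$ if $a$ is special and from $\nu_0$ if $a$ is ordinary. Choose a uniformly random set of $\xi(c,a)$ blocks, and *mark* an independent uniform context in each. Set $\theta(c,x,a):=\epsilon$ for marked $x$, and $\theta(c,x,a):=0$ otherwise.

A special action helps some context in every group. An ordinary action helps many contexts in a few groups, which a learner of low disparity cannot exploit.

## 6 The Algorithm

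We now describe the learner of Theorem 4.2. It is a cascade of *layers*, each of which tries to improve on the suggestions of the previous one. A layer studies many candidate actions, each in a few places, and promotes one of them to the whole population.

### 6.1 Definitions

Define:
$$L:=\lceil40\ln T\rceil\quad;\quad\tau:=\frac{LT}{MN}\quad;\quad\gamma:=\frac1{2^{12}L^{14}N}\quad;\quad I:=\frac L\gamma\quad;\quad J:=\left\lfloor\frac{DN}{10I}\right\rfloor$$
If $J=0$ or $K\le N$ then $MNK\in\tilde{\mathcal O}(\Psi(D))$, and we simply run FEW. Otherwise define, for $0\le i\le I$:
$$B:=\min\{J,N\}\quad;\quad\frac1{\bar p}:=20L\left(\frac K{JB}+N+\frac KM\right)\quad;\quad H_i:=\Big(1-\frac\gamma2\Big)^{i-I}\sqrt{\frac{32L\tau}{\bar p}}$$
Note that $B\le M$ and $H_i\ge1$. We split the instances of each group into $B$ non-empty *bundles*, each of size at most $2N/B$. We write $z_t:=(c_t,x_t)$.

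### 6.2 The Cascade

There are $I$ layers, using independent randomness. Each trial enters layer $1$ with the *suggestion* to play action $1$. A layer either *keeps* the trial and plays an action itself, or *passes* it on with a possibly different suggestion. If layer $I$ passes, its suggestion is played. The policy $\pi_t$ is the resulting distribution of the action at each instance.

Consider layer $i$ and let $H:=H_i$. A *type* is a quadruple $(\sigma,v,u,m)$ of powers of two with:
$$\sigma H\le\tau\qquad;\qquad v\le u\le N\qquad;\qquad m\le\sigma Bv/u$$
Each coordinate is at most $LT$, so there are at most $L^4$ types. Before play, the layer selects each type with probability $1/(uL^4)$. With the remaining probability it is *idle*: it passes every trial unchanged, and we set $u:=0$. Hence $\mathbb E[u]\le1$. As a safeguard, if the values of $u$ over all layers sum to more than $3I$, we abandon the cascade and always play action $1$.

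A layer that is not idle sets:
$$h:=\sigma H\quad;\quad p:=\frac{32L\tau}{h^2}\quad;\quad\eta:=\frac h{8\tau}\quad;\quad W:=1+\frac{Kv}{MN}\quad;\quad\rho:=10LW\sigma^2p$$
It keeps each trial that it receives with probability $\rho$. Note that $\eta p=4L/h$, $\eta\le1/8$, $\sigma^2p\le\bar p$ and $\rho\le1/2$.

### 6.3 Gamblers and Probes

A *gambler* belongs to an instance $z$ and an action $a$. It has a *wealth* $w$, initially $e^{-L}$, and a *score* $Y$, initially $0$. Suppose the layer receives trial $t$ with suggestion $b_t$. Each active gambler at $z_t$ obtains a number $y$ as follows.

- With probability $p$ the layer keeps the trial and plays $a$, and $y:=-\ell_t(a)$.
- With probability $p$ the layer keeps the trial and plays $b_t$, and $y:=\ell_t(b_t)$.
- Otherwise $y:=0$.

The first two events are the gambler's *tests*. Tests of different gamblers are mutually exclusive. There will be at most $5L\sigma W$ gamblers per instance, so all tests together have probability at most $\rho$. On a kept trial with no test, the layer plays $b_t$. Each active gambler at $z_t$ then updates:
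$$w\gets(1+\eta y)w+e^{-L}\qquad;\qquad Y\gets Y+y$$
A gambler stops, retaining its wealth, once $w\ge1$ or $Y\le-9Lhp$.

A *probe* of action $a$ on a bundle consists of one gambler for $a$ at each instance of the bundle, all started together. It *succeeds* when their total wealth reaches $v/L$, at which point they all stop.

### 6.4 Scouting and Promotion

The layer draws $P:=\lceil Ku/N\rceil$ *candidate* actions, independently and uniformly. Each candidate tries to complete $L$ *stages* in turn, entering the first before trial $1$. When it enters a stage we start $m$ probes of its action, called *scouts*, on independent uniform bundles. It completes the stage when one of these scouts succeeds.

We discard a scout if starting it would give its bundle more than $4L\sigma W$ scouts in total, or give its candidate more than $3L\sigma$ scouts in one group.

Before play, the layer selects each pair $(j,k)\in[L]\times[P]$ with probability $1/(kL^2)$, and no pair with the remaining probability. The $k$-th candidate to enter stage $j$, with ties broken by index, is *promoted* as it enters. This means that we start an extra probe of its action on every bundle.

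Only these promoted probes affect suggestions. Suppose the layer passes trial $t$, and the promoted gambler at $z_t$ is active with wealth $w$ at the start of that trial. Then with probability $w$ the layer replaces $b_t$ by the promoted action.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[2] M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade and M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.

[3] J. Baek and V. Farias. Fair exploration via axiomatic bargaining. arXiv:2106.02553.

[4] Y. Bechavod, K. Ligett, A. Roth, B. Waggoner and Z. S. Wu. Equal opportunity in online classification with partial feedback. *NeurIPS*, 2019.

[5] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

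[6] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[7] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[8] I. Issa, A. Wagner and S. Kamath. An operational approach to information leakage. *IEEE Trans. Inf. Theory*, 2020.

[9] M. Joseph, M. Kearns, J. Morgenstern and A. Roth. Fairness in learning: classic and contextual bandits. *NeurIPS*, 2016.

[10] R. Kaas and J. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.

[11] M. Kapralov and R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.

[12] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore and C. Szepesvári. Context-lumpable stochastic bandits. *NeurIPS*, 2023.

[13] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.

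[14] C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258.

[15] S. Pasteris, C. Hicks and V. Mavroudis. Fairness with exponential weights. arXiv:2411.04295.

[16] M. Raghavan, A. Slivkins, J. Wortman Vaughan and Z. S. Wu. The externalities of exploration and how data diversity helps exploitation. *COLT*, 2018.

[17] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[18] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.

[19] G. Xue, F. Wang, F. Jiang, Z. Zhao and Y. Yu. Optimal learning in fairness-aware contextual bandits. arXiv:2611.00979.

## A Additional Related Work

Fairness on every trial is known to be costly under other definitions. Joseph et al. [9] separate fair from unfair learners under meritocratic fairness. Bechavod et al. [4] trade regret against slack in equal opportunity. In both works the set of fair policies is unknown to the learner, whereas here it is a known polytope. Xue et al. [19] find the minimax regret under Lipschitz individual fairness, where the cost arises because the best fair policy is nonparametric. The way that exploration burdens different groups is studied in [3, 16]. We know of no earlier lower bound matching FEW in our setting, nor of an earlier trade-off between regret and disparity.

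Regret that is additive in the numbers of contexts and actions is known when the contexts fall into a few classes with identical mean rewards [12, 14]. Azizi et al. [2] compete with a small set of actions over a sequence of tasks. The case $D=M$ of Theorem 4.2 is in the spirit of these works, and the idea of screening an action locally before trying it everywhere appears in [12, 14]. None of them controls disparity. Our cascade resembles online greedy selection [18]. Our gamblers use the update of [7] with a tiny initial stake, in the manner of [11].

Lower bounds from priors with equal moments are classical in functional estimation [6, 13]. Lemma 5.1 is a variant of Špalek's dual polynomial [17], and the second family uses it to obtain bounded indistinguishability in the sense of [5]. The extra difficulty here is that Learner samples adaptively. Lemma B.4 follows the standard argument of [1].

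## B Analysis

### B.1 The Lower Bound

Fix a learner that is $D$-fair on average. Let $R^*$ be the supremum of its regret over i.i.d. environments and fair policies. Define the *value* of a policy as:
$$V(\pi):=\frac1{MN}\sum_{c,x,a}\pi(c,x,a)\theta(c,x,a)$$
For any random $\theta$, and any fair $\tilde\pi$ depending on $\theta$, we have $R^*\ge\mathbb E[\sum_t(V(\tilde\pi)-V(\pi_t))]$.

We first show that $n$ samples from one group say almost nothing about an action.

**Lemma B.1.** *In either family, fix $c$ and $a\ne1$. Consider a procedure that adaptively chooses at most $n$ contexts, with repetition allowed, and sees a fresh loss of $a$ in group $c$ at each. Its output distributions when $a$ is special and when $a$ is ordinary are within total variation distance $\kappa/M$.*

Now define:
$$q_t(a):=\max_c\,\omega(\pi_t,c,a)\qquad;\qquad Q(a):=\sum_tq_t(a)$$
so that $\mathbb E[\sum_aQ(a)]\le DT$. Lemma B.1 implies that Learner makes little use of the special actions.

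**Lemma B.2.** *In either family we have:*
$$\mathbb E\Big[\sum_{a\text{ special}}\min\{Q(a),T/s\}\Big]\le5\kappa T$$

A fair comparator can use them, which gives the following lemma.

**Lemma B.3.** *If $D\le\kappa^2K'$ then $R^*\in\Omega(d^{-7/2}\sqrt{MKT/D})$. If (2) holds then $R^*\in\Omega(d^{-3/2}\sqrt{MNKT}/D)$.*

The remaining terms hold for every learner.

**Lemma B.4.** *We have $R^*\in\Omega(\sqrt{(MN\min\{N,K\}+NK)T})$.*

We can now prove Theorem 4.1. If $D>\kappa^2K'$ then $MK/D\in\mathcal O(M)$. So, by Lemma B.4, the first bound of Lemma B.3 holds for all $D$. If the first, second or third condition of (2) fails, then $MNK/D^2$ is respectively in:
$$\mathcal O(MN\min\{N,K\})\qquad;\qquad\mathcal O(NK\ln K)\qquad;\qquad\mathcal O(d^2MK/D)$$
In each case this term is covered by a bound that we already have. Since $d\in\mathcal O(\ln(MK))$, Theorem 4.1 follows.

### B.2 A Single Layer

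Fix a fair policy $\tilde\pi$ and the losses. Fix also an instance sequence in which each instance $z$ occurs $T_z\le\tau$ times.

No layer is affected by later layers. So, after conditioning on the earlier layers, a layer receives a fixed set of trials with fixed suggestions $b_t$. In this subsection we consider one layer with such a fixed input, and all sums over trials are over those it receives. Define:
$$\delta_t(a):=\ell_t(b_t)-\ell_t(a)\qquad;\qquad A_t(z,a):=\sum_{t'\le t\,:\,z_{t'}=z}\delta_{t'}(a)\qquad;\qquad g:=\sum_{z,a}\tilde\pi(z,a)A_T(z,a)$$
Thus $g$ is the regret of the incoming suggestions. Let $g'$ be the regret of the outgoing suggestions on the passed trials. Let $g^\circ$ be the regret of the actions played on the kept trials.

We call $(z,a)$ *$h$-good* if $A_T(z,a)\ge0$ and $2Lh\le\max_t|A_t(z,a)|<4Lh$. A *rise* of $(z,a)$ is an interval $(t,t']$ with $A_{t'}(z,a)-A_t(z,a)\ge h$.

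**Lemma B.5.** *Condition on the history up to the start of a gambler for $(z,a)$. Let $w_t$ be its wealth at the start of trial $t$, and $w^\dagger$ its final wealth. With sums taken over the trials on which it updates:*

1. *$\mathbb E[\sum_tw_t\delta_t(a)]\ge\frac h{4L}\big(\mathbb E[w^\dagger]-(1+T_z)e^{-L}\big)$.*
2. *The expected extra loss of its tests, which is $-\mathbb E[\sum_tp\,\delta_t(a)]$, is at most $10Lhp$.*
3. *Suppose $(z,a)$ is $h$-good, and fix a rise that comes after the gambler's start. With probability at least $1-2e^{-L}$, by the end of the rise its wealth has reached $1$ or its probe has succeeded.*

Nature controls when rises occur. The next lemma lets us synchronise them.

**Lemma B.6.** *Suppose each of $r$ objects has $L$ disjoint non-empty intervals of trials, in increasing order. Then there are $0=t_0<t_1<\dots<t_L$ such that each window $(t_{j-1},t_j]$ contains the $j$-th interval of at least $r/L$ objects.*

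Define $\chi(H):=64L^6MNH$. When $g\ge\chi(H)$, the fairness of $\tilde\pi$ guarantees that some type suits the input.

**Lemma B.7.** *If $g\ge\chi(H)$ then there is a type with $\sigma Bv/(mu)\ge g/\chi(H)$, and a set $\mathcal A^*$ of at least $N/(2u)$ actions, such that the following holds. For each $a\in\mathcal A^*$, at least $L^2MB/m$ bundles each contain at least $v$ instances $z$ for which $(z,a)$ is $\sigma H$-good.*

**Lemma B.8.** *If the layer has the type given by Lemma B.7, the expected number of promoted probes that succeed is at least $MB/(6mL^2)$.*

Together these give the progress made by one layer. Let $\bar\rho:=\mathbb E[\rho]$, where $\rho:=0$ for an idle layer.

**Lemma B.9.** *We have $\bar\rho\le H_I^2/(NH^2)$ and, for every input:*
$$\mathbb E[g']\le(1-\bar\rho-\gamma)g+2\gamma\chi(H)\qquad;\qquad\mathbb E[g^\circ]\le\bar\rho\,(g+\chi(H))$$

### B.3 Disparity and Regret Bound

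**Lemma B.10.** *The algorithm is $D$-fair.*

We can now prove Theorem 4.2. First ignore the safeguard. Let $g_i$ and $g_i^\circ$ be the values of $g'$ and $g^\circ$ for layer $i$, and let $g_0$ be the regret of always playing action $1$. Write $\chi_i:=\chi(H_i)$, so that $\chi_i=(1-\gamma/2)\chi_{i-1}$.

We claim that $\mathbb E[g_i]\le4\chi_i$. This holds for $i=0$ because $H_0\ge e^{L/2}\ge T$. Since $0\le1-\bar\rho-\gamma\le(1-\gamma/2)^2$, Lemma B.9 gives the inductive step:
$$\mathbb E[g_i]\le4(1-\gamma/2)^2\chi_{i-1}+2\gamma\chi_i=4\chi_i$$
The same lemma now gives:
$$\mathbb E[g_i^\circ]\le\frac{H_I^2}{NH_i^2}(4\chi_{i-1}+\chi_i)\le\frac{9\chi_I}N$$
Every trial is kept by one layer or passed by all of them. The regret is therefore at most:
$$\left(4+\frac{9I}N\right)\chi_I\in\tilde{\mathcal O}\left(\sqrt{MNT\left(\frac K{JB}+N+\frac KM\right)}\right)$$
Since $J\in\tilde\Omega(D)$ and $N<K$, this is in $\tilde{\mathcal O}(\sqrt{\Psi(D)T})$.

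By (1), some instance occurs more than $\tau$ times with probability at most $MNe^{2-L}$. By (1) applied to the variables $u/N$, and since $I\ge NL$, the safeguard is used with probability at most $e^{-L}$. These two events add $\mathcal O(1)$ to the regret, which completes the proof.

## C Proofs

This appendix proves the lemmas in the order in which they were stated.

### C.1 Lemma 5.1

Let $U$ be the stated support, which has $d+2$ points. For $r\in U$ let $\phi(r):=\prod_{r'\in U\setminus\{r\}}(r'-r)^{-1}$. By Lagrange interpolation, $\sum_r\phi(r)f(r)=0$ for every polynomial $f$ of degree at most $d$. So the positive and negative parts of $\phi$ have equal mass, and their normalisations $\nu_0$ and $\nu_1$ share their first $d$ moments.

We have $\phi(0)=1/(C^dd!^2)>0$ and $\phi(1)<0$. Using $\prod_{j\in[d]\setminus\{i\}}|j^2-i^2|=(d-i)!(d+i)!/(2i^2)$ we also have:
$$\frac{|\phi(Ci^2)|}{\phi(0)}=\frac2{Ci^2-1}\cdot\frac{d!^2}{(d-i)!\,(d+i)!}\le\frac3{Ci^2}$$
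The normalising mass is at least $\phi(0)$, and $\sum_i3/i^2\le5$. The result follows.

### C.2 Lemma B.1

We may assume that the procedure is deterministic and takes exactly $n$ samples. Let $x_1,\dots,x_n$ be its chosen contexts. Let $y_k:=1$ if the $k$-th loss is $0$, and $y_k:=-1$ otherwise. Let $\mathbb E_0$ denote expectation over uniform $y\in\{-1,1\}^n$. Given $\theta:=\theta(c,\circ,a)$, the density of $y$ with respect to the uniform distribution is $\prod_k(1+2\theta(x_k)y_k)$.

For each of the cases "special" and "ordinary" we construct a polynomial $G(\zeta)=\sum_jG_j\zeta^j$, whose coefficients are functions of $y$, such that:

- (a) $G(1)$ is the density of $y$ in that case.
- (b) $G_0,\dots,G_d$ are the same in both cases.
- (c) $\mathbb E_0|G(\zeta)|\le e$ for all complex $\zeta$ with $|\zeta|=2$.

Cauchy's integral formula and (c) give $\mathbb E_0|G_j|\le e2^{-j}$. By (a) and (b), the total variation distance is then at most $e2^{-d}\le\kappa/M$.

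*The first family.* Let $G(\zeta):=\mathbb E_\theta\prod_k(1+2\zeta\theta(x_k)y_k)$, which satisfies (a). For fixed $y$, the coefficient $G_j$ is the mean of a polynomial of degree at most $j$ in the independent coordinates of $\theta$. So Lemma 5.1 gives (b). For any fixed $\theta$ in the support, the conditional mean of $|1+2\zeta\theta(x_k)y_k|^2$ under $\mathbb E_0$ is $1+16\theta(x_k)^2\le1+1/n$. This gives (c).

*The second family.* Let $\lambda_x:=\prod_{k:x_k=x}(1+2\epsilon y_k)$, and let $\Lambda_i$ be the average of $\lambda_x$ over block $i$. With $S$ the random set of chosen blocks, let:
$$G(\zeta):=\mathbb E_S\prod_{i\in S}\big(1+\zeta(\Lambda_i-1)\big)$$
This satisfies (a). The coefficient $G_j$ depends on the law of $S$ only through the probability that $S$ contains $j$ given blocks. This probability is $\mathbb E\binom{\xi(c,a)}j\big/\binom{Cd^2}j$, so Lemma 5.1 gives (b).

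For (c), fix $S$ and $\zeta$. For $\lambda>0$ define:
$$f(\lambda):=\sqrt{|1+\zeta(\lambda-1)|^2+(\lambda-1)^2}$$
We have $f(1)=1$ and:
$$f(\lambda)\ge\max\{|\lambda-1|,\,1-2|\lambda-1|\}\ge\frac{\max\{1,\lambda\}}4\qquad;\qquad f''(\lambda)=\frac{5-(\operatorname{Re}\zeta)^2}{f(\lambda)^3}\le\frac{320}{\lambda^2}$$
Let $F_i$ be the average of $f(\lambda_x)$ over block $i$. Then $F_i\ge1/4$ and $F_i\ge|1+\zeta(\Lambda_i-1)|$.

Now track these quantities as the samples arrive. Initially every $F_i$ equals $1$. A sample at $x$ multiplies $\lambda_x$ by $1\pm2\epsilon$ with equal probabilities, and $2\epsilon\le1/2$. By Taylor's theorem it increases $f(\lambda_x)$, in conditional mean, by at most $2560\epsilon^2$. So it changes at most one $F_i$, and multiplies it in conditional mean by at most $1+10240\epsilon^2/N'=1+1/n$. Hence $\mathbb E_0\prod_{i\in S}F_i\le e$, which gives (c).

### C.3 Lemma B.2

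Fix $a\ne1$, and call it *heavy* if $Q(a)>\bar Q$. Call trial $t$ *early* if $\sum_{t'\le t}q_{t'}(a)\le\bar Q$. This is decided before the instance of trial $t$ is seen.

Let $n_c$ count the early trials with $c_t=c$ and $a_t=a$. Given $\theta$, the past and $\pi_t$, this pair occurs with probability at most $q_t(a)/M$. So by (1), for every $\theta$, some $n_c$ exceeds $n$ with probability at most $\kappa$.

Let $E$ be the event that $a$ is heavy and every $n_c$ is at most $n$. We can decide $E$ by simulating the game until the first trial that is not early, aborting if some $n_c$ is about to exceed $n$. This takes at most $n$ samples from each of the $M$ vectors $\theta(c,\circ,a)$. Everything else in the simulation is independent of whether $a$ is special.

Change the laws of these $M$ vectors from special to ordinary, one at a time. By Lemma B.1, the probability of $E$ changes by at most $\kappa$ in total. Since $s/K'\le1/2$, this gives:
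$$\mathbb P[a\text{ heavy}\mid a\text{ special}]\le\mathbb P[a\text{ heavy}\mid a\text{ ordinary}]+2\kappa\le2\,\mathbb P[a\text{ heavy}]+2\kappa$$
Markov's inequality gives $\sum_a\mathbb P[a\text{ heavy}]\le DT/\bar Q=\kappa K'$. So the expected number of heavy special actions is at most $4\kappa s$. The expectation in the lemma is therefore at most $s\bar Q+4\kappa T$. Both families have $sD\le\kappa^2K'$, so $s\bar Q\le\kappa T$.

### C.4 Lemma B.3

*The first family.* Only special actions can have positive $\theta$, and always $\theta\le\epsilon$. Since $Q(a)\le T$, Lemma B.2 gives $\mathbb E[\sum_tV(\pi_t)]\le\epsilon T/20$.

With probability at least $1-1/e$ there is a special action. In that case let $a^*$ be the first one, and fix $\lfloor N/2\rfloor$ disjoint pairs of contexts. In each group and each pair, $\tilde\pi$ gives $a^*$ to one context with the smaller $\xi$. Everywhere else, and whenever there is no special action, it plays the default. This policy is fair.

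For independent $\xi,\xi'$ drawn from $\nu_0$ we have:
$$\mathbb E[\min\{\xi,\xi'\}]\le\frac9C\sum_{i,j\in[d]}\frac1{\max\{i,j\}^2}\le\frac{9d}C=\frac12$$
Since $\lfloor N/2\rfloor\ge N/3$, we get $\mathbb E[V(\tilde\pi)]\ge(1-1/e)\epsilon/6\ge\epsilon/10$. So $R^*\ge\epsilon T/20$. Substituting $\epsilon$ and $n\in\mathcal O(dDT/(MK))$ gives the first bound.

*The second family.* We have:
$$V(\pi_t)\le\frac\epsilon M\sum_c\sum_{a\ne1}\min\left\{q_t(a),\frac{\xi(c,a)}N\right\}$$
Let $\alpha(a)$ be the fraction of groups with $\xi(c,a)>1$. Only special actions can have $\xi(c,a)=1$, so:
$$\sum_tV(\pi_t)\le\epsilon\sum_{a\text{ special}}\min\{Q(a),T/N\}+\epsilon\sum_{a\ne1}\alpha(a)Q(a)$$
By Lemma 5.1, (1) and (2), some $\alpha(a)$ exceeds $\kappa/D$ with probability at most $K\exp(-\kappa M/(2D))\le\kappa$. On that event we use $V(\pi_t)\le\epsilon$ instead. With Lemma B.2 and $\mathbb E[\sum_aQ(a)]\le DT$, this gives $\mathbb E[\sum_tV(\pi_t)]\le7\kappa\epsilon T$.

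The number of special actions is binomial with integer mean $N$, so its median is $N$ [10]. Hence, with probability at least $1/2$, there are at least $N$ of them. In that case take the first $N$. In each group, let $\tilde\pi$ assign them to the $N$ contexts by a bijection of maximum value. Otherwise let $\tilde\pi$ play the default. This policy is fair.

In a given group, each of these $N$ actions has a marked context. Pick one at random for each. The picks are independent and uniform on the $N_0:=Cd^2N'$ contexts that lie in blocks, where $N/2\le N_0\le N$. So the expected number of distinct picks is at least $(1-1/e)N_0\ge0.3N$. Some bijection gains $\epsilon$ at every distinct pick, and $\theta\ge0$.

Hence $\mathbb E[V(\tilde\pi)]\ge0.15\epsilon$ and $R^*\ge0.08\epsilon T$. Substituting $\epsilon$ and $N'\in\Omega(N/(Dd^2))$ gives the second bound.

### C.5 Lemma B.4

Partition the instances into $Z$ classes of equal size, and let $2\le k\le K$. Give each class an independent uniform *best* action in $[k]$. Let $\theta$ equal $\epsilon:=\sqrt{Zk/T}/32$ on best actions and $0$ elsewhere.

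Fix a class, and fix the best actions of all other classes. Consider the environment in which this class has no best action, and let $n_a$ be the expected number of plays of $a$ in the class. Then $\sum_an_a=T/Z$. The relative entropy from this environment to the one in which $a$ is best is at most $4\epsilon^2n_a$. By Pinsker's inequality, for each instance in the class, the means of $\pi_t(c,x,a)$ in the two environments differ by at most $\epsilon\sqrt{2n_a}$. Averaging over $a\in[k]$ and over instances gives:
$$\mathbb E[V(\pi_t)]\le\epsilon\left(\frac1k+\epsilon\sqrt{\frac{2T}{Zk}}\right)\le\epsilon\left(\frac1k+\frac1{16}\right)$$
So $R^*\in\Omega(\sqrt{ZkT})$ whenever there is a fair policy of expected value at least $\epsilon(1/k+1/8)$.

First let the classes be the $N$ contexts, and let $k:=K$. Playing the best action is then fair and has value $\epsilon$. This gives the term $NK$.

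Next let the classes be the $MN$ instances, and let $k:=\min\{N,K\}$. In a given group let $X_a$ count the contexts whose best action is $a$. Give $a$ to each such context with probability $\min\{1,N/(kX_a)\}$. Distribute the remaining probability so that every action in $[k]$ has rate $1/k$. This policy is fair, and its expected value divided by $\epsilon$ is at least:
$$\frac kN\,\mathbb E\min\left\{X_1,\frac Nk\right\}=1-\frac k{2N}\,\mathbb E\left|X_1-\frac Nk\right|\ge1-\frac12\sqrt{\frac{k-1}N}\ge\frac12+\frac1{4k}\ge\frac1k+\frac18$$
This gives the other term.

### C.6 Lemma B.5

Given the past, the number $y$ on trial $t$ has mean $p\delta_t(a)$ and second moment at most $2p$. So the wealth has expected increment $\eta pw_t\delta_t(a)+e^{-L}$. Summing, and using $\eta p=4L/h$, gives part 1.

The final score has mean $\mathbb E[\sum_tp\delta_t(a)]$. It is always at least $-9Lhp-1$, and $Lhp\ge1$. This gives part 2.

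For part 3, continue the sequence of numbers $y$, with the same laws, after the gambler stops. These numbers are then independent. Since $\mathbb E[e^{-\eta y}]\le\exp(-\eta p\delta_t(a)+2\eta^2p)$, the running product of the factors:
$$\exp\big(-\eta y+\eta p\delta_t(a)-2\eta^2p\big)$$
is a supermartingale. As $(z,a)$ is $h$-good, the sum of $\delta_t(a)$ over the trials at $z$ in any interval is at least $-8Lh$. Also $2\eta^2p\tau=L$. So if the score ever reaches $-9Lhp$, the supermartingale reaches $\exp(4L^2-L)\ge e^L$. By Ville's inequality this has probability at most $e^{-L}$.

Next, $(1+\eta y)^{-1}\le1-\eta y+2\eta^2y^2$. Taking the product over the rise gives:
$$\mathbb E\Big[\prod(1+\eta y)^{-1}\Big]\le\exp(-\eta ph+4\eta^2p\tau)=e^{-2L}$$
So $\prod(1+\eta y)\ge e^L$ except with probability $e^{-L}$. The wealth is at least $e^{-L}$ at the start of the rise. Outside these two bad events it therefore reaches $1$ by the end of the rise, unless the probe succeeds first.

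### C.7 Lemma B.6

Let $k:=\lceil r/L\rceil-1$, so that $Lk+1\le r$. Let $t_j$ be the $(jk+1)$-th smallest right endpoint among the $j$-th intervals of the objects. At least $jk+1$ objects finish their $j$-th interval by $t_j$. For $j>1$, at most $(j-1)k$ objects finish their $(j-1)$-th interval strictly before $t_{j-1}$. So at least $k+1\ge r/L$ objects have their $j$-th interval inside $(t_{j-1},t_j]$. In particular $t_{j-1}<t_j$.

### C.8 Lemma B.7

Pairs $(z,a)$ with $A_T(z,a)<2LH$ contribute at most $2LMNH\le g/2$ to $g$. Label every other pair by the three powers of two $(\sigma,v,r)$ defined as follows.

- The pair is $\sigma H$-good. This forces $\sigma H\le\tau$.
- The number of instances $z'$ in the bundle of $z$ for which $(z',a)$ is $\sigma H$-good lies in $[v,2v)$.
- For these $a$, $\sigma$ and $v$, the number of bundles with the previous property lies in $[r,2r)$.

There are at most $L^3$ labels, so one of them contributes at least $g/(2L^3)$. Let $\mathcal A^*$ be the set of actions that occur with this label.

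Since $\tilde\pi$ is fair, $q(a):=\omega(\tilde\pi,c,a)$ is a distribution that does not depend on $c$. The sum of $\tilde\pi(z,a)$ over any bundle is at most $Nq(a)$. Hence:
$$\frac g{2L^3}\le4L\sigma H\cdot2r\sum_{a\in\mathcal A^*}\min\{2v,Nq(a)\}\le16L\sigma Hr\min\{v|\mathcal A^*|,N\}$$
Let $u$ be the largest power of two that is at most $\max\{v,N/|\mathcal A^*|\}$. Then $v\le u\le N$ and $|\mathcal A^*|\ge N/(2u)$, and the last minimum is at most $vN/u$.

Let $m$ be the power of two in $[L^2MB/r,\,2L^2MB/r)$, which exists because $r\le MB$. Then $r\ge L^2MB/m$ and:
$$\frac{\sigma Bv}{mu}\ge\frac{\sigma vr}{2L^2Mu}\ge\frac g{64L^6MNH}=\frac g{\chi(H)}\ge1$$
So $(\sigma,v,u,m)$ is a type with the required properties.

### C.9 Lemma B.8

We first show that, with probability at least $1/3$, some candidate completes all $L$ stages. Since $P|\mathcal A^*|/K\ge1/2$, some candidate lies in $\mathcal A^*$ with probability at least $1-e^{-1/2}>0.39$. Take the first such candidate, with action $a$.

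View the bundles of all potential scouts as drawn in advance and revealed when needed. Since $P\le2Ku/N$, each bundle has on average at most $2L\sigma Kv/(MN)$ potential scouts. Since $m\le\sigma B\le\sigma M$, each candidate has on average at most $L\sigma$ potential scouts per group. By (1), the probability that any scout is discarded is at most $(MB+MP)e^{-L}$.

If $(z,a)$ is $h$-good then $A_t(z,a)$ increases by at least $2Lh$ over some interval. This interval runs either from time $0$ to the maximum, or from the minimum to time $T$. Each step is at most $1\le h$, so the interval contains $L$ disjoint rises.

Apply Lemma B.6 to the good instances within each bundle given by Lemma B.7. Then apply it again to these bundles, using their windows as their intervals. We obtain windows $(t_{j-1},t_j]$ with the following property. For each $j$, at least $LMB/m$ bundles contain at least $v/L$ good instances with a rise inside the $j$-th window.

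Suppose our candidate enters stage $j$ by the end of trial $t_{j-1}$. Except with probability $e^{-L}$, one of its $m$ scouts lands on such a bundle. If it is not discarded then, by part 3 of Lemma B.5, it succeeds by trial $t_j$ except with probability $2Ne^{-L}$. The total failure probability over all stages, including discards, is at most $(MB+MP+L(1+2N))e^{-L}\le1/20$. This proves the claim.

We now turn to promotion. The law of a probe depends only on its action, bundle and starting time. The joint law of the scouts does not depend on the pair selected for promotion.

Let $F_{j,k}$ be the conditional expected number of promoted probes that would succeed if the $k$-th entrant to stage $j$ were promoted, given its action and entry time. Set $F_{j,k}:=0$ if there is no such entrant. Its $m$ scouts are placed on fresh uniform bundles. So, by the union bound, the event $E_{j,k}$ that it exists and completes stage $j$ satisfies:
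$$\mathbb P[E_{j,k}]\le\frac m{MB}\,\mathbb E[F_{j,k}]$$
The expected number of promoted probes that succeed is therefore:
$$\sum_{j,k}\frac{\mathbb E[F_{j,k}]}{kL^2}\ge\frac{MB}{mL^2}\,\mathbb E\Big[\sum_{j,k\,:\,E_{j,k}\text{ holds}}\frac1k\Big]$$
Suppose some candidate completes all stages. Since $P\le2^L$, some stage is completed by at least half of its entrants. That stage contributes at least $1/2$ to the last sum. So the last expectation is at least $1/6$, as required.

### C.10 Lemma B.9

We have $\sigma^2p=\bar pH_I^2/H^2$. Since $v\le u$ and $\mathbb E[u]\le1$, this gives:
$$\bar\rho\le10L\bar p\left(1+\frac K{MN}\right)\frac{H_I^2}{H^2}\le\frac{H_I^2}{NH^2}$$

Condition on the type. There are at most $5L\sigma WMN$ gamblers. By part 2 of Lemma B.5:
$$\mathbb E[g^\circ]\le\rho g+50L^2\sigma WMNhp=\rho\,(g+5LMNH)$$
Averaging over types gives the stated bound on $\mathbb E[g^\circ]$.

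Given the type, we also have $\mathbb E[g']=(1-\rho)(g-\Gamma)$, where $\Gamma$ is the expected total of $\sum_tw_t\delta_t(a)$ over the promoted gamblers. Let $F$ be the expected number of promoted probes that succeed. Wealth is never negative, and $h\le LT$, so part 1 of Lemma B.5 gives:
$$\Gamma\ge\frac h{4L}\cdot\frac vL\cdot F-T^2e^{-L}$$
Suppose $g\ge\chi(H)$, and average $(1-\rho)hvF/(4L^2)$ over types. Every type contributes a non-negative amount. By Lemma B.8 and $\rho\le1/2$, the type given by Lemma B.7 contributes at least:
$$\frac1{uL^4}\cdot\frac12\cdot\frac{\sigma Hv}{4L^2}\cdot\frac{MB}{6mL^2}=\frac{MH}{48L^8}\cdot\frac{\sigma Bv}{mu}\ge\frac g{3072L^{14}N}\ge\gamma g$$
So for every value of $g$ this average is at least $\gamma(g-\chi(H))$. Hence:
$$\mathbb E[g']\le(1-\bar\rho)g-\gamma(g-\chi(H))+T^2e^{-L}$$
Finally, $L\ge56$ and $T\le e^{L/40}$ give $T^2e^{-L}\le1/(64L^8)\le\gamma\chi(H)$. The result follows.

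### C.11 Lemma B.10

The safeguard plays a fair policy, so assume that it is not used. The formula for $\operatorname{dis}$ is monotone and subadditive on non-negative functions of instances and actions.

The action played is either action $1$ or was introduced by some layer, through a test or a replacement. Given that a layer is reached, the probability that it introduces a given action at a given instance depends only on its own state. For a layer that is not idle, we bound the contribution of these probabilities to $\operatorname{dis}(\pi_t)$ in three parts.

- *Replacements.* These all use one action, and the active promoted gamblers in each bundle have total wealth below $v$. They contribute at most $Bv/N\le Ju/N$.
- *Tests by promoted probes.* These contribute at most $p\le1/N\le Ju/N$.
- *Tests by scouts.* A candidate has at most $3L\sigma$ scouts in a group, each covering at most $2N/B$ instances. All candidates together contribute at most $6PL\sigma p/B\le12KuL\bar p/(NB)\le Ju/N$.

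The values of $u$ over all layers sum to at most $3I$. Hence:
$$\operatorname{dis}(\pi_t)\le1+\frac{9JI}N\le\frac{10JI}N\le D$$
as required.
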